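# New Exact Algorithms and a k-SUM Model for the Weighted Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted vertex coloring problem (WVCP) asks for a coloring of a vertex-weighted graph in which the heaviest vertices of the colors have least total weight. We study its worst-case complexity on $n$ vertices with arbitrary positive integer weights. We first give a deterministic $O^*(2^n)$ algorithm. Using the recent subexponential algorithms for bounded-width satisfiability, we then show that WVCP has a randomized $O^*((2-\varepsilon)^n)$ algorithm for some $\varepsilon>0$ if and only if unweighted coloring has one. Lastly, we present a reduction procedure that applies to colors of any size and derive a $k$-SUM model from it. As a consequence, if $k$-SUM or $k$-Clique can be solved in time $N^{o(k)}$, then WVCP and the chromatic number can be solved in randomized time $O^*(2^{\varepsilon n})$ for every $\varepsilon>0$.

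## 1 Introduction

The weighted vertex coloring problem (WVCP) models the scheduling of conflicting jobs in batches, where a batch lasts as long as its longest job.

An instance $P=(G,w)$ consists of a graph $G=(V,E)$ with $n$ vertices and of positive integer weights $w(v)$ written in binary. A *coloring* is a partition of $V$ into non-empty independent sets, called *colors*. The *score* of a collection $T$ of colors is $f(T)=\sum_{S\in T}\max_{v\in S}w(v)$, and the task is to compute the least score of a coloring. With unit weights, this is the graph coloring problem (GCP). The notation $O^*$ hides factors polynomial in the encoding length $L$ of the instance. Randomized algorithms have bounded error.

Exact methods for WVCP have mostly been assessed by experiments. [Cornaz *et al.*, 2017] reduce it to a stable set problem. [Goudet *et al.*, 2023] give reduction rules, bounds and three constraint programming models, in which each color is identified by its dominant vertex.

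The best general guarantees known to us come from work on GCP. The dynamic program of [Lawler, 1976] adapts to weights and takes time $O^*(2.4423^n)$. Inclusion–exclusion solves GCP in time $O^*(2^n)$, but its weighted version is only pseudo-polynomial in the weights [Björklund *et al.*, 2009]. The base 2 can be lowered for each fixed number of colors [Pratt, 2026], and for GCP under the asymptotic rank conjecture [Björklund *et al.*, 2025].

Bounded-width satisfiability has recently been solved in subexponential time. This has led to subexponential algorithms for set cover with small sets [Koana *et al.*, 2026], up to size $o(\log n)$ in the unweighted case [Chen *et al.*, 2026]. These results do not settle GCP, where a solution may have $\sqrt n$ colors of size $\sqrt n$.

We prove three results.

- WVCP can be solved deterministically in time $O^*(2^n)$ for arbitrary weights (Section 2).
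- For randomized algorithms, the base 2 can be lowered for WVCP if and only if it can be lowered for GCP (Section 3). The proof uses the new satisfiability algorithms as a black box.
- If $k$-SUM or $k$-Clique can be solved in time $N^{o(k)}$, then WVCP can be solved in randomized subexponential time on all graphs (Section 5).

The third result is, to our knowledge, new even for GCP. Cutting a coloring into $k$ blocks gives a $k$-SUM instance with $N^k=2^{\Theta(n\log k)}$, so the direct reduction needs an $N^{o(k/\log k)}$ algorithm. We remove the factor $\log k$ with a color reduction procedure (Section 4). We do not obtain an unconditional $O^*((2-\varepsilon)^n)$ algorithm for all instances.

## 2 Upper Bounds on the Running Time

Following [Goudet *et al.*, 2023], we sort the vertices by weight. Thus $V=[n]=\{1,\dots,n\}$ with $w(1)\ge\dots\ge w(n)$. The *dominant* of a color $S$ is $\min S$, and the *dominant set* of a coloring is the set $D$ of its dominants. The score of the coloring is then $w(D)=\sum_{d\in D}w(d)$.

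We write $\mathrm{opt}(X)$ for the optimal score of $G[X]$, and $\|T\|$ for the number of vertices covered by a collection $T$ of disjoint colors. Logarithms are in base 2 and $H$ is the binary entropy function. We assume $n$ is large whenever constants have been fixed.

The subset convolution of two set functions is $(a*b)(X)=\sum_{Y\subseteq X}a(Y)b(X\setminus Y)$. For $0/1$-valued functions, it can be computed on any down-closed family $\mathcal D$ in time $O^*(|\mathcal D|)$ [Björklund *et al.*, 2007; Björklund *et al.*, 2010].

### 2.1 Listing the Dominant Sets

After $i$ vertices have been processed, there are $2^i$ choices of dominants but only $2^{n-i}$ sets of remaining vertices. We can therefore afford one convolution per choice, and the weights never enter a convolution.

**Theorem 1.** *The dominant sets of all colorings of $P$ can be listed deterministically in time $O^*(2^n)$. Hence WVCP can be solved in this time, with or without a prescribed bound on the number of colors.*

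*Proof.* For $0\le i\le n$, $D\subseteq[i]$ and $X\subseteq[n]\setminus[i]$, let $A_i(D,X)=1$ if $G[[i]\cup X]$ has a coloring with dominant set $D$, and $A_i(D,X)=0$ otherwise. Initially, $A_0(\emptyset,X)=1$ only for $X=\emptyset$.

Let $i\geq 1$, $D\subseteq[i-1]$ and $X\subseteq[n]\setminus[i]$. By definition,
$$A_i(D,X)=A_{i-1}(D,X\cup\{i\}).$$
A color with dominant $i$ has the form $Y\cup\{i\}$ with $Y\subseteq X$. Removing it gives
$$A_i(D\cup\{i\},X)=\max_{\substack{Y\subseteq X\\ Y\cup\{i\}\text{ independent}}}A_{i-1}(D,X\setminus Y).$$
For fixed $D$, these values are read from one subset convolution on $n-i$ elements. Step $i$ thus takes time $O^*(2^{i-1}\cdot2^{n-i})$. The dominant sets of $P$ are the sets $D$ with $A_n(D,\emptyset)=1$, and each determines the score $w(D)$ and the number of colors $|D|$. □

### 2.2 Tables of Optimal Scores

Section 3 needs the optimal scores of many subgraphs at once.

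**Lemma 1.** *Given a down-closed family $\mathcal D\subseteq2^V$, all values $\mathrm{opt}(X)$ for $X\in\mathcal D$ can be computed in time $O^*(2^{o(n)}|\mathcal D|)$.*

*Proof.* Let $b_d$ be the indicator function of the independent sets with dominant $d$. The graph $G[X]$ has a coloring with dominant set $D$ exactly when the convolution of the functions $b_d$, $d\in D$, is positive at $X$. There are $2^{o(n)}$ sets $D$ with $|D|\le\sqrt n$. Trying them all gives, for each $X\in\mathcal D$, the least score $g(X)$ of a coloring of $G[X]$ with at most $\sqrt n$ colors (possibly $\infty$).

Any other coloring has a color of size at most $\sqrt n$. Hence $\mathrm{opt}(X)$ is the minimum of $g(X)$ and of the values $w(\min S)+\mathrm{opt}(X\setminus S)$, where $S\subseteq X$ is independent and $1\le|S|\le\sqrt n$. This recurrence has $2^{o(n)}$ terms. □

## 3 Equivalence with Graph Coloring

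**Theorem 2.** *WVCP has a randomized $O^*((2-\varepsilon)^n)$ algorithm for some $\varepsilon>0$ if and only if GCP has one, possibly with a different $\varepsilon$.*

The proof uses the following result, due to Anthropic and to OpenAI (see [Koana *et al.*, 2026] and references 7 and 21 there). It is not used in any other section.

**Fact 1.** *For every fixed clause width and every $\gamma>0$, satisfiability of a CNF formula with $p$ variables can be decided in (randomized) time $O^*(2^{\gamma p})$.*

When there are few colors, we enumerate the dominant set and call the GCP algorithm. When there are many, we beat $2^n$ directly, by exploiting the many ways of dividing the colors into two halves. This idea was used for set cover by [Nederlof, 2016].

### 3.1 Splitting Procedure

**Algorithm 1** SPLIT($\theta$)

1. Put each vertex in $Z$ independently with probability $1/2$. If $\big||Z|-n/2\big|>\theta n$, return $\infty$.
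2. Let $\mathcal D$ consist of the sets $X$ with $\min(|X\cap Z|,|X\setminus Z|)\le(1/4-\theta)n$. Compute $\mathrm{opt}$ on $\mathcal D$ by Lemma 1.
3. Return the least value of $\mathrm{opt}(X)+\mathrm{opt}(V\setminus X)$ with $X,V\setminus X\in\mathcal D$, or $\infty$ if there is none.

**Lemma 2.** *Fix an integer $b\ge1$ and $0<\sigma<1$, and let $\theta=\sigma2^{-b-2}$. SPLIT($\theta$) runs in time $O^*(2^{(1-\theta^2/2)n})$ and never returns less than $\mathrm{opt}(V)$. It returns $\mathrm{opt}(V)$ with probability $1-o(1)$ if some optimal coloring satisfies both conditions below.*

1. *It contains a collection $R$ of $\lceil\sigma n\rceil$ colors of size at most $b$.*
2. *Its colors of size greater than $\theta n$ can be divided into two groups, each covering at most $(n-\|R\|)/2$ vertices.*

*Proof.* The family $\mathcal D$ is down-closed. After step 1, a uniformly random set $X$ has $\mathbb E|X\cap Z|\ge n/4-\theta n/2$, and likewise for $X\setminus Z$. Hoeffding's inequality gives $|\mathcal D|\le2^{n+1}e^{-\theta^2n/2}$, which proves the time bound. Every finite output is the score of a coloring.

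Now take the two groups of condition 2. Add each remaining color outside $R$ to the group that currently covers fewer vertices. The resulting groups cover sets $A$ and $B$ that do not depend on $Z$, and
$$|A|,|B|\le(n-\|R\|)/2+\theta n.$$
Send a color $S\in R$ to side $A$ if $S\cap Z=\emptyset$, to side $B$ if $S\subseteq Z$, and to a uniformly random side otherwise. Let $X$ be the final vertex set of side $A$. The expected contribution of $S$ to $|X\cap Z|$ is
$$\tfrac12\left(|S|/2-|S|2^{-|S|}\right)\le|S|/4-2^{-b-1}.$$
Therefore
$$\mathbb E|X\cap Z|\le\frac{|A|}2+\frac{\|R\|}4-\sigma n2^{-b-1}\le\frac n4-\frac{3\theta n}2.$$

The quantity $|X\cap Z|$ is a sum of at most $n$ independent terms bounded by $b$. By Chebyshev's inequality, it is at most $(1/4-\theta)n$ with probability $1-o(1)$. By symmetry, the same holds for $|(V\setminus X)\setminus Z|$. So with probability $1-o(1)$, step 1 succeeds and both $X$ and $V\setminus X$ lie in $\mathcal D$. Both are unions of colors of an optimal coloring, so the output is $\mathrm{opt}(V)$. □

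### 3.2 Solutions with Many Colors

**Proposition 1.** *For every $0<\delta<1$ there are $\varepsilon>0$ and a randomized $O^*((2-\varepsilon)^n)$ algorithm with the following guarantee. With probability $1-o(1)$, its output is at least $\mathrm{opt}(V)$, with equality if every optimal coloring has at least $\delta n$ colors.*

*Proof.* Set
$$b=\lceil2/\delta\rceil,\quad\sigma_0=\delta/2,\quad\theta_0=\sigma_02^{-b-2},\quad\eta=\theta_0^2/16,\quad\sigma=\eta/(2b),\quad\theta=\sigma2^{-b-2}.$$
The algorithm runs the three procedures below and returns the least value found. Barring errors of the satisfiability algorithm, each finite value is the score of a coloring.

Suppose every optimal coloring has at least $\delta n$ colors. Choose one whose largest color $I$ is as large as possible. Fewer than $n/b$ colors have more than $b$ vertices, so more than $\delta n/2$ colors have at most $b$. Call a color *huge* if it has more than $\theta n$ vertices, and let $hn$ be the number of vertices in huge colors.

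*Case 1: $h\ge1/2+\eta$.* Compute $\mathrm{opt}(X)$ for all $X$ with $|X|\le(1/2-\eta)n$. There are at most $2^ne^{-2\eta^2n}$ such sets. For each of them, and each $D\subseteq V\setminus X$ with $|D|\le1/\theta$, test whether $G-X$ has a coloring with dominant set $D$. If it does, record $\mathrm{opt}(X)+w(D)$.

The test is a CNF formula with variables $y_{v,d}$ for $d\in D$ and $v\in V\setminus X$, $v\ge d$. Its clauses are $y_{d,d}$ for each $d$, $\bigvee_dy_{v,d}$ for each $v$, and $\neg y_{u,d}\vee\neg y_{v,d}$ for each edge $uv$ and each $d\le u,v$. It has bounded width and at most $n/\theta$ variables. By Fact 1, it can be decided in time $O^*(2^{\eta^2n})$, with error probability $4^{-n}$ after repetition.

The total time is $O^*(2^{(1-\eta^2)n})$. The optimum is recorded when $X$ is the union of the colors that are not huge.

*Case 2: $h<1/2+\eta$ and $|I|\le(1/2-\eta)n$.* Run SPLIT($\theta$). Any collection $R$ of $\lceil\sigma n\rceil$ colors of size at most $b$ has $\|R\|\le\eta n$. By Lemma 2, it suffices to divide the huge colors into two groups covering at most $(1/2-\eta)n$ vertices each.

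If $|I|\ge2\eta n$, let $I$ form one group. Otherwise every color has fewer than $2\eta n$ vertices. A greedy division then gives groups covering at most $(h/2+2\eta)n\le(1/2-\eta)n$ vertices.

*Case 3: $h<1/2+\eta$ and $|I|>(1/2-\eta)n$.* We enumerate $I$, as [Björklund *et al.*, 2025] do in the corresponding case of GCP. The set $I$ is a maximal independent set of $G[\{i,\dots,n\}]$ for $i=\min I$. Otherwise a further vertex could be moved into $I$ without raising the score, contrary to our choice.

For each $i$, list the maximal independent sets of $G[\{i,\dots,n\}]$ in time $O^*(3^{n/3})$ [Moon and Moser, 1965; Tsukiyama *et al.*, 1977]. Keep those whose size lies strictly between $(1/2-\eta)n$ and $(1/2+\eta)n$. If a set $I_0$ is kept, every maximal independent set of this subgraph is determined by its part outside $I_0$. So at most $2^{(1/2+\eta)n}$ sets are kept for each $i$.

For each kept set $I'$, run SPLIT($\theta_0$) on $G-I'$ and add $w(\min I')$. Since $\theta_0^2/2=8\eta$, the total time is
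$$O^*\big(2^{(2-8\eta)(1/2+\eta)n}\big)=O^*\big(2^{(1-2\eta)n}\big).$$

The graph $G-I$ has $n'$ vertices with $n/3\le n'\le2n/3$, and the remaining colors form an optimal coloring of it. Each has at most $2\eta n\le\theta_0n'$ vertices, and at least $\lceil\sigma_0n'\rceil$ of them have size at most $b$. Lemma 2 applies with two empty groups. □

*Proof of Theorem 2.* GCP is a special case of WVCP, which gives one direction. Conversely, suppose GCP can be solved in time $O^*((2-\varepsilon)^n)$. Choose $0<\delta<1/2$ with $2^{H(\delta)}(2-\varepsilon)<2$.

For $D\subseteq V$, obtain $G_D$ from $G$ by joining each $d\in D$ to all vertices $v<d$. Then $D$ is a clique of $G_D$, and $G_D$ is $|D|$-colorable exactly when $G$ has a coloring with dominant set $D$. Test this for all $D$ with $|D|<\delta n$, repeating each test to make errors negligible. This finds the best score with fewer than $\delta n$ colors in time $O^*(2^{H(\delta)n}(2-\varepsilon)^n)$. Return the smaller of this score and the output of Proposition 1. □

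## 4 Color Reduction Procedure

The rules of [Goudet *et al.*, 2023] delete vertices. The procedure of this section deletes candidate colors instead. It follows the container approach to set cover of [Koana *et al.*, 2026] and [Chen *et al.*, 2026]. We charge each color in proportion to its size, which gives a bound that remains useful for large colors.

### 4.1 Canonical Colorings

Fix an integer $s\ge1$ and call a coloring *fine* if its colors have at most $s$ vertices. Order the subsets of $V$ lexicographically. We compare collections of colors by score. In a tie, we prefer the collection that does not contain the last color of their symmetric difference. This is a total order, and comparisons are unchanged when the same new colors are added to both collections.

**Definition 1.** *The canonical coloring $\pi(X)$ is the least fine coloring of $G[X]$.*

**Lemma 3.** *If $T\subseteq\pi(X)$, then $T=\pi(\bigcup T)$.*

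*Proof.* Otherwise, replacing $T$ by $\pi(\bigcup T)$ gives a fine coloring of $G[X]$ that precedes $\pi(X)$. □

### 4.2 Reduced Families of Colors

**Theorem 3.** *Let $m,s,q$ be positive integers with $m+s\le n$. Let $M=\sum_{i\le m+s}\binom ni$ and suppose $2^{qm}\ge M$. In time $O^*(M^2)$, one can compute at most $M$ families of independent sets of size at most $s$ such that:*

1. *for every $X\subseteq V$, one of the families contains all colors of $\pi(X)$;*
2. *every family $\mathcal C$ and every vertex $v$ satisfy*
$$\sum_{S\in\mathcal C,\ v\in S}2^{-q|S|}\le1.\tag{1}$$

*Proof.* Let $\mathcal K=\{\pi(Y):|Y|\le m+s\}$, so that $|\mathcal K|=M$. For $Y\neq\emptyset$, $\pi(Y)$ is the least of the collections $\{S\}\cup\pi(Y\setminus S)$, where $S\subseteq Y$ is independent and $1\le|S|\le s$. There are at most $2^{m+s}\le M$ choices of $S$, so $\mathcal K$ is computed in time $O^*(M^2)$.

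Let $\nu(T)$ be the number of members of $\mathcal K$ that contain all colors of $T$. For each $T\in\mathcal K$, output
$$\mathcal C_T=\{S:\nu(T\cup\{S\})\ge2^{-q|S|}\nu(T)\}.$$
Since $\nu(T)\ge1$, each $S\in\mathcal C_T$ occurs in a member of $\mathcal K$. One pass through $\mathcal K$ therefore computes $\mathcal C_T$. A member of $\mathcal K$ has at most one color containing $v$, so $\sum_{S\ni v}\nu(T\cup\{S\})\le\nu(T)$. This proves (1).

To prove the first property, start with $T=\emptyset$. While some color $S\in\pi(X)$ lies outside $\mathcal C_T$, add it to $T$. We claim that throughout
$$\|T\|<m\qquad\text{and}\qquad\nu(T)\le M2^{-q\|T\|}.$$
In particular $T\in\mathcal K$ by Lemma 3, so $\mathcal C_T$ is defined.

The claim holds initially. Consider a step $T'=T\cup\{S\}$. We have $S\notin T$ because $T\subseteq\mathcal C_T$. Also $\|T'\|<m+s$, so $T'\in\mathcal K$ by Lemma 3. Hence
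$$1\le\nu(T')<2^{-q|S|}\nu(T)\le M2^{-q\|T'\|}.$$
As $2^{qm}\ge M$, this forces $\|T'\|<m$ and proves the claim. The process ends with $\pi(X)\subseteq\mathcal C_T$. □

## 5 A k-SUM Model

In $k$-SUM we are given a target and $k$ lists of at most $N$ integers of $O(k\log N)$ bits. We must decide whether the target is a sum of one entry from each list. We say that $k$-SUM *can be solved in time $N^{o(k)}$* if, for every $c>0$, there is a $k$ for which it has a randomized $O(N^{ck})$ algorithm. We use the same convention for $k$-Clique on $N$-vertex graphs.

By pairing lists, an $O(N^{ck})$ algorithm for $k$ gives one for $2k$ with the same $c$. We may therefore assume $ck\ge2$.

**Theorem 4.**

*(a) If $k$-SUM can be solved in time $N^{o(k)}$, then for every $\varepsilon>0$, WVCP has a randomized $O^*(2^{\varepsilon n})$ algorithm.*

*(b) If $k$-SUM can be solved in time $O(N^{k/10})$ for some $k$, then WVCP has a randomized $O^*(1.94^n)$ algorithm on every class of graphs with independence number $o(n)$.*

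### 5.1 Block Variables

Let $\mathcal C$ be a family from Theorem 3, and put
$$B=(1+q)n/k+qs+1.$$
For an interval $J\subseteq[n]$, let $\Lambda(J)$ consist of the collections $T\subseteq\mathcal C$ of pairwise disjoint colors whose dominants lie in $J$ and which satisfy $|J|+q\|T\|\le B$.

**Lemma 4.** *We have $|\Lambda(J)|\le2^B$, and $\Lambda(J)$ can be listed in time $O^*(4^B)$. Every collection of pairwise disjoint colors from $\mathcal C$ equals $T_1\cup\dots\cup T_k$ with $T_i\in\Lambda(J_i)$, for some partition of $[n]$ into possibly empty intervals $J_1,\dots,J_k$.*

*Proof.* A member of $\Lambda(J)$ has at most one color with each dominant. By (1),
$$\sum_{T\in\Lambda(J)}2^{-q\|T\|}\le\prod_{v\in J}\Big(1+\sum_{S\in\mathcal C,\ \min S=v}2^{-q|S|}\Big)\le2^{|J|}.$$
Each term on the left is at least $2^{|J|-B}$, which gives the size bound. The set $\Lambda(J)$ is closed under taking subcollections, and $|\mathcal C|\le n2^{qs}\le n2^B$ by (1). It can thus be listed in the stated time by adding one color at a time.

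For the last statement, give vertex $v$ the load $1+q|S|$ if it is the dominant of a color $S$ of the collection, and the load 1 otherwise. The total load is at most $(1+q)n$. Scan the vertices in order, and close an interval as soon as its load reaches $(1+q)n/k$. This gives at most $k$ intervals, each of load at most $B$. □

### 5.2 Constraints

Very large colors do not fit in a block, so we encode them vertex by vertex. Let $D$ be their dominant set. Let $\Phi_D$ be the 2-CNF formula on the variables $y_{v,d}$ ($d\in D$, $v\ge d$) with clauses $y_{d,d}$ for each $d$, and $\neg y_{u,d}\vee\neg y_{v,d}$ for each edge $uv$ and each $d\le u,v$. As in [Pătraşcu and Williams, 2010], we sparsify this formula and turn its clauses into equations.

**Fact 2** [Impagliazzo *et al.*, 2001]. *For every $\gamma>0$ there is a constant $C$ such that every 2-CNF formula with $p$ variables is equivalent to a disjunction of at most $2^{\gamma p}$ 2-CNF formulas on the same variables, each with at most $Cp$ clauses. These can be computed in time $O^*(2^{\gamma p})$.*

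A model is specified by:

- a family $\mathcal C$ and intervals $J_1,\dots,J_k$;
- a set $D$ and one formula $\Psi$ of the disjunction for $\Phi_D$;
- a set $U$ of vertices to be colored separately.

Its variables are $T_1,\dots,T_k$, the $0/1$ variables $y_{v,d}$, and a $0/1$ variable $z_\kappa$ for each clause $\kappa$ of $\Psi$. A unit clause is written by repeating its literal.

$$\text{minimize }\ \mathrm{opt}(U)+w(D)+\sum_{i=1}^kf(T_i)\ \text{ s.t.}$$

$$\forall i\in[k]:\quad T_i\in\Lambda(J_i)\tag{S1}$$

$$\forall v\in V:\quad\sum_{i=1}^k\mathbf 1\Big[v\in\bigcup T_i\Big]+\sum_{d\in D,\ d\le v}y_{v,d}=\mathbf 1[v\notin U]\tag{S2}$$

$$\forall\kappa=(\ell\vee\ell')\in\Psi:\quad\ell+\ell'=1+z_\kappa\tag{S3}$$

By (S3), each set $\{v:y_{v,d}=1\}$ is independent and has dominant $d$. By (S2), these sets and the colors of the $T_i$ partition $V\setminus U$. Every feasible objective value is therefore the score of a coloring of $G$.

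**Lemma 5.** *Suppose $k$-SUM can be solved in time $O(N^{ck})$, with $ck\ge2$. A model with $p$ Boolean variables can then be solved in randomized time $O^*(2^{c(kB+p)})$.*

*Proof.* Divide the Boolean variables evenly into $k$ groups. An item of list $i$ consists of a value of $T_i$ and an assignment to group $i$. Each list has at most $N=2^{B+\lceil p/k\rceil}$ items and is built in time $O^*(N^2)$. An item has cost $f(T_i)$ and contributes an integer vector to (S2)–(S3). We need the cheapest selection of one item per list with a prescribed vector sum.

We replace minimization by exact queries through scaling (compare [Nederlof *et al.*, 2012]). Let $\mu_j$ be the optimum when each cost $a$ is replaced by $\lfloor a/2^j\rfloor$. If the model is feasible, then $\mu_j=0$ for some $j=O(L)$, and
$$2\mu_{j+1}\le\mu_j\le2\mu_{j+1}+k.$$
Hence feasibility and $\mu_0$ are determined by $O(kL)$ queries, each prescribing both the vector sum and the total rounded cost.

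For each query, pack the coordinates into one integer, using a base large enough to prevent carries. These integers have $L^{O(1)}$ bits. Reduce them modulo a random prime below $N^kL^{O(1)}$. Each of the at most $N^k$ incorrect selections becomes correct for only $L^{O(1)}$ primes, so the error probability can be made inverse polynomial.

The modular query amounts to $k$ instances of $k$-SUM, one for each possible integer value of the sum. After padding the lists to length $\max(N,L)$, the integers have the required bit length. The total time is $O^*(N^{ck})=O^*(2^{c(kB+p)})$. □

### 5.3 Choice of Parameters

*Proof of Theorem 4(a).* Fix $\varepsilon>0$. Choose $0<\beta<1/8$ with $H(3\beta)\le\varepsilon/6$, and let $m=\lceil\beta n\rceil$ and $q=\lceil\varepsilon/(6\beta)\rceil$. For every $s\le\beta n$, Theorem 3 applies with $M\le2^{\varepsilon n/6}$. The essential point is that $q$ is fixed before $k$ is chosen.

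Set $\lambda_0=\beta$. For $0\le j<\lceil1/\beta\rceil$, define constants as follows.

- If $|D|\le1/\lambda_j$, then $\Phi_D$ has at most $n/\lambda_j$ variables. Fact 2 with $\gamma=\varepsilon\lambda_j/6$ gives at most $2^{\varepsilon n/6}$ formulas. Let $C_j$ be a constant such that each resulting model has at most $C_jn$ Boolean variables.
- Let $c_j=\varepsilon/(6(1+2q+C_j))$. Choose $k_j$ with $c_jk_j\ge2$ such that $k_j$-SUM can be solved in time $O(N^{c_jk_j})$.
- Let $\lambda_{j+1}=\min(\lambda_j/2,\,1/k_j)$.

For each $j$, the algorithm sets $k=k_j$ and $s=\lfloor\lambda_{j+1}n\rfloor$ and computes the families of Theorem 3. It solves every model with $|U|\le\beta n$ and $|D|\le1/\lambda_j$, computing $\mathrm{opt}(U)$ by Theorem 1. It returns the least value found. Each model is solved polynomially many times, with a majority vote, so that errors are negligible.

*Running time.* There are at most $2^{\varepsilon n/6}$ choices for each of $U$, $\Psi$ and $\mathcal C$, and polynomially many for $D$ and the intervals. Since $ks\le n$,
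$$kB+p\le(1+2q+C_j)n+k.$$
By Lemma 5, each model takes time $O^*(2^{\varepsilon n/6})$. Computing the families takes time $O^*(2^{\varepsilon n/3})$. The total is $O^*(2^{\varepsilon n})$.

*Correctness.* Take an optimal coloring. The $\lceil1/\beta\rceil$ ranges $(\lambda_{j+1}n,\lambda_jn]$ are disjoint. So for some $j$, the colors with size in this range cover a set $U$ of at most $\beta n$ vertices.

Let $D$ be the dominant set of the colors with more than $\lambda_jn$ vertices. Then $|D|\le1/\lambda_j$. These colors define a satisfying assignment of $\Phi_D$, and hence of some $\Psi$.

The remaining colors form a fine coloring of a set $X$, and replacing it by $\pi(X)$ does not raise the score. By Theorem 3, some family contains $\pi(X)$. By Lemma 4, suitable intervals divide $\pi(X)$ into blocks satisfying (S1). The corresponding model has value $\mathrm{opt}(V)$. □

*Proof of Theorem 4(b).* Let $s=o(n)$ be the independence number, computed in time $O^*(3^{n/3})$. Every coloring is then fine, so we take $U=D=\emptyset$. Let $m=\lceil0.042n\rceil$ and $q=6$. Since $H(0.042)<0.2515<6\cdot0.042$, Theorem 3 applies with $M\le2^{0.2515n}$. We have $kB=7n+o(n)$, so each model takes time $O^*(2^{(0.7+o(1))n})$. There are $O^*(M)$ models, and the total time is $O^*(2^{0.952n})=O^*(1.94^n)$. □

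**Corollary 1.** *If $k$-Clique can be solved in time $N^{o(k)}$, then for every $\varepsilon>0$, WVCP and GCP have randomized $O^*(2^{\varepsilon n})$ algorithms.*

*Proof.* For $a>2$, an $O(N^a)$ algorithm for $k$-Clique gives an $N^{a+o(1)}$ algorithm for $k$-SUM [Abboud *et al.*, 2014]. Apply Theorem 4(a). □

These results can also be read as lower bounds. The $N^{\Omega(k)}$ bound for $k$-SUM of [Pătraşcu and Williams, 2010] assumed that 3-SAT needs exponential time, which is now known to be false. By Theorem 4(a), the same bound holds if computing the chromatic number needs exponential time for randomized algorithms.

## 6 Conclusion

We gave an $O^*(2^n)$ algorithm for WVCP with arbitrary weights. We showed that a randomized algorithm can lower the base 2 for WVCP exactly when one can for GCP. We also reduced WVCP to $k$-SUM without the logarithmic loss of the direct reduction, so that an $N^{o(k)}$ algorithm for $k$-SUM or $k$-Clique would make both coloring problems subexponential. Whether the base 2 can be lowered unconditionally on all graphs is not settled here.
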